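\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DF}{\mathcal{D}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{(\mathcal{B})}
\newcommand{\Dr}{\breve{D}}
\newcommand{\xir}{\breve{\xi}}
\newcommand{\ups}{\upsilon}
\newcommand{\eps}{\varepsilon}
\newcommand{\dia}{\diamondsuit}
\newcommand{\diac}{\diamondsuit^{\mathrm{c}}}
\newcommand{\T}{\top}

\title{Critical dimensions in semiparametric estimation\\ from a limited number of contrast values}
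\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a contrast with $d$ parameters and sample size $n$ is locally close to a quadratic in value, with the usual error $d^{3/2}/\sqrt n$, and that nothing is known about its derivatives. \citet{A14} showed that the profile M-estimator then needs $d=o(n^{1/3})$ for its Fisher expansion. We determine, up to constants, the smallest worst-case error in this expansion among all estimators that access the contrast through $N$ evaluations. The result covers every target dimension and every $N$ above a fixed polynomial in $n$. It assumes a well-conditioned information matrix and a starting point within $O(\sqrt{d/n})$ of the true parameter. Without a limit on $N$, the critical dimension is $n^{1/2}$, as for smooth contrasts. With polynomially many evaluations it is $(n\log n)^{2/5}$ for a target of fixed dimension, and $(n\log n)^{1/3}$ for a target of dimension proportional to $d$. Beyond the first of these two thresholds no such estimator is root-$n$ consistent over the class, even if the contrast is a correctly specified log-likelihood. We also find the optimal error for concave contrasts and give upper bounds for the Wilks expansion.
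\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F10. Secondary 62F12, 62C20, 68Q17.

\section{Introduction}

Let $\LL:\R^d\to\R$ be a random contrast built from a sample of size $n$. Write $\ups=(\theta,\eta)$, where $\theta\in\R^p$ is the target and $\eta$ is the nuisance, and let $\ups^*=(\theta^*,\eta^*)$ maximize $\E\LL$. The profile M-estimator $\tilde\theta$ is the $\theta$-component of a maximizer of $\LL$. Inference with it rests on the Fisher and Wilks expansions
\[
\Dr(\tilde\theta-\theta^*)\approx\xir,\qquad
2\Bigl\{\max_{\ups}\LL(\ups)-\max_{\eta}\LL(\theta^*,\eta)\Bigr\}\approx\|\xir\|^2 ,
\]
where $\Dr^2$ is the efficient information and $\xir$ is the standardized efficient score. \citet{AS14} prove the first expansion with an error of order $d/\sqrt n$ for contrasts whose \emph{gradient} is nearly linear.

Often one only knows that the \emph{values} of $\LL$ near $\ups^*$ lie within some $\Delta$ of a quadratic. This is the finite sample form of local asymptotic normality. It underlies the bracketing theory of \citet{S12}, the analysis of MCMC estimators by \citet{BC09}, and the treatment of discontinuous rank contrasts by \citet{FHLZ20}. The normal approximations obtained in this way ask for $\Delta\to0$. In regular cases $\Delta\asymp d^{3/2}/\sqrt n$, so they ask for $d^3/n\to0$. \citet{A14} gave an example in which $\tilde\theta$ does break down otherwise, and concluded that the ratio $d^2/n$ requires smoothness of the Hessian of $\E\LL$.

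That example concerns one estimator, and it leaves two questions open.
\begin{enumerate}
\item Is the loss from $n^{1/2}$ to $n^{1/3}$ forced by the contrast, or only by maximizing it?
\item What can be achieved if the contrast can only be evaluated $N$ times?
\end{enumerate}

The first question has a short answer. The vertex of the best uniform quadratic fit to $\LL$ on a level set satisfies the Fisher expansion with an error of order $d/\sqrt n$, provided that this level set is concentrated near $\ups^*$ (Theorem~\ref{T:fit}). This fit uses the whole contrast, however.

Our main result answers the second question. Like \citet{BC09}, we count evaluations of the contrast, and we assume a well-conditioned information matrix and a starting point within $O(\sqrt{d/n})$ of $\ups^*$. Put $k=\min(d,\log N)$. For $\Delta\le d$ and $N$ above a polynomial threshold, the optimal worst-case error in the Fisher expansion has the order
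\begin{equation}\label{eq:rate}
\dia=\min\Bigl\{\sqrt d,\ \frac{\Delta}{\sqrt k},\ \frac{\lambda\Delta}{\sqrt k}\Bigl(1+\frac{\Delta}{k}\Bigr)\Bigr\},
\qquad \lambda=\sqrt{\frac{\max(p,k)}{d}}
\end{equation}
(Theorems~\ref{T:upper} and~\ref{T:lower}). For $\Delta=d^{3/2}/\sqrt n$ and polynomial $N$, the critical ratio is therefore $d^5p/n^2$, up to logarithms that \eqref{eq:rate} specifies exactly. A scalar target thus has three critical dimensions: $n^{1/3}$ for the maximizer, $(n\log n)^{2/5}$ for the best estimator with a polynomial budget, and $n^{1/2}$ for the best estimator overall.

Several of our tools are known. Replacing a rough likelihood by a fitted quadratic goes back to Le Cam, see \citet{LY00}. Smoothing it goes back to \citet{D61}, see also \citet{I05}. Nets on blocks of logarithmic size are familiar from computational convexity \citep{B01}. Hiding a random direction under a bounded error is the standard way to prove lower bounds for optimization from inexact values \citep{SV15,RL16,JLGJ18,L26}, and \citet{JLGJ18} obtain from it a gap between polynomial and unlimited budgets. Those papers ask for an approximate optimizer or stationary point in the whole space, which corresponds to $p=d$ and to the term $\Delta/\sqrt k$ in \eqref{eq:rate}. The new phenomenon is the last term. The target can be found far more accurately than the nuisance, until the \emph{product} of two hidden quantities intervenes: a shift of the nuisance, and an entry of the information matrix that couples this shift to the target. This product gives the exponent $2/5$.

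\section{The bracketing setting of \citet{S12} and \citet{A14}}

We first recall the setting. Fix a positive definite $d\times d$ matrix $\DF^2$ and a random vector $\zeta\in\R^d$. In a smooth model these are $-\nabla^2\E\LL(\ups^*)$ and $\nabla\LL(\ups^*)$. The quadratic
\[
Q(\ups)=\zeta^\T(\ups-\ups^*)-\tfrac12\|\DF(\ups-\ups^*)\|^2
\]
has the vertex $\ups^\dagger=(\theta^\dagger,\eta^\dagger)=\ups^*+\DF^{-2}\zeta$. Let $\Dr^2$ be the Schur complement of the $\eta$-block of $\DF^2$, so that $\|\Dr\theta\|=\min_\eta\|\DF(\theta,\eta)\|$. The standardized scores are $\xi=\DF^{-1}\zeta$ and $\xir=\Dr(\theta^\dagger-\theta^*)$, and they satisfy $\|\xir\|\le\|\xi\|$. The \emph{Fisher error} of an estimator $\hat\theta$ is
\[
\|\Dr(\hat\theta-\theta^*)-\xir\|=\|\Dr(\hat\theta-\theta^\dagger)\| .
\]

We say that $\LL$ is \emph{within $\Delta$ of $Q$} on a set if $|\LL-Q-c_0|\le\Delta$ there, for a possibly random constant $c_0$. In proofs we absorb $c_0$ into $Q$. Put $\Upsilon(r)=\{\ups:\|\DF(\ups-\ups^*)\|\le r\}$. The weak smoothness condition studied by \citet{A14} is the following.

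\begin{description}
\item[$(\LL_0)'$] On $\Upsilon(r)$ one has
$\bigl|\E\LL(\ups)-\E\LL(\ups^*)+\tfrac12\|\DF(\ups-\ups^*)\|^2\bigr|\le\delta(r)\|\DF(\ups-\ups^*)\|^2$.
\end{description}

\citet[Theorem 3.1]{S12} brackets $\LL$ between two quadratics under this condition and exponential moment conditions on $\LL-\E\LL$. In the regular i.i.d.\ case $\delta(r)\asymp r/\sqrt n$, and for $r\asymp\sqrt d$ the bracket has width $\Delta\asymp d^{3/2}/\sqrt n$. If $\ups^\dagger$ and the maximizer of $\LL$ lie in the bracketed set, the Fisher error of $\tilde\theta$ is at most $2\sqrt\Delta$. The example of \citet{A14} attains this order.

Our upper bounds are deterministic consequences of a bracket, so it does not matter how the bracket was obtained.

\subsection{The ratio $d^2/n$ without smoothness}

Suppose that $\sup\LL<\infty$. For $r>0$ let
\[
\mathcal E=\{\ups:\LL(\ups)\ge\sup\LL-r^2\},
\]
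and let $\hat Q$ minimize $\sup_{\mathcal E}|\LL-\hat Q|$ among polynomials of degree at most two. This definition involves only $\LL$ and $r$.

\begin{theorem}\label{T:fit}
Let $r_1\ge2r$ and $\Delta\le r^2/16$. Suppose that $\|\xi\|\le r$, that $\mathcal E\subset\Upsilon(r_1)$, and that $\LL$ is within $\Delta$ of $Q$ on $\Upsilon(r_1)$. Then $\hat Q$ is strictly concave. The $\theta$-component $\hat\theta$ of its vertex and the statistic $\hat W=2\{\max\hat Q-\max_\eta\hat Q(\theta^*,\eta)\}$ satisfy
\[
\|\Dr(\hat\theta-\theta^*)-\xir\|\le\frac{4\Delta}{r},\qquad
\bigl|\hat W^{1/2}-\|\xir\|\bigr|\le\frac{14\Delta}{r}.
\]
\end{theorem}

For $r\asymp\sqrt d$ and $\Delta\asymp d^{3/2}/\sqrt n$, both errors have the order $d/\sqrt n$, whatever the target dimension. These are the orders that \citet{AS14} obtain for smooth contrasts.

\subsection{Critical dimension for a given budget}

From now on a starting point $\ups^\circ$ is given, and we use the local coordinates
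\[
u=(t,s)=\sqrt n\,(\ups-\ups^\circ),\qquad t\in\R^p,\quad s\in\R^{d-p},\quad 1\le p\le d.
\]
We keep the letters $\LL$ and $Q$. We write $u^*=(t^*,s^*)$ and $u^\dagger=(t^\dagger,s^\dagger)$ for the images of $\ups^*$ and $\ups^\dagger$, and put $H=\DF^2/n$ and $\breve H=\Dr^2/n$. Fix $\kappa\ge2$ and $A\ge6$. The positive constants $C$, $c$ and $d_0$ depend only on $\kappa$ and $A$. For $0<\Delta\le d$ consider the following condition.

\begin{description}
\item[$\BB$] The spectrum of $H$ lies in $[1/\kappa,\kappa]$. With $r=A\sqrt d$ one has $\|u^*\|\le r$ and $\|u^\dagger\|\le r$, and $\LL$ is within $\Delta$ of $Q$ on $\{\|u\|\le10\kappa r\}$.
\end{description}

Under $\BB$ the spectrum of $\breve H$ also lies in $[1/\kappa,\kappa]$. The Fisher error therefore equals $\|\hat t-t^\dagger\|$ up to a factor $\sqrt\kappa$.

An \emph{estimator with budget $N$} knows $n,d,p,\kappa,A,\Delta$, the starting point and the data, and it may randomize. Whatever answers it receives, it chooses at most $N$ points, one after another, and is told the value of $\LL$ at each. It has no other access to the contrast. The budget $N=\infty$ means that $\LL$ is known completely. Let $k=\min(d,\log N)$, let $\dia$ and $\lambda\le1$ be as in \eqref{eq:rate}, and put
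\[
\diac=\min\Bigl\{\sqrt\Delta,\ \frac{\lambda\Delta}{\sqrt k}\Bigr\},\qquad \ell=1+\log(d/\Delta).
\]

\begin{theorem}\label{T:upper}
Let $N\ge C(d\ell)^5$. There is a nonrandomized estimator with budget $N$ whose Fisher error is at most $C\dia$ whenever $\BB$ holds. There is another one whose Fisher error is at most $C\diac$ whenever $\BB$ holds and $\LL$ is concave.
\end{theorem}

These estimators use the data only through values of $\LL$, and the starting point may depend on the same data.

The matching lower bound already holds for contrasts of the form used by \citet{A14}. Let $\ups^\circ=0$, let $X_1,\dots,X_n$ be i.i.d.\ $\ND(G/\sqrt n,I_d)$, and put
\begin{equation}\label{eq:form}
Y=\frac1{\sqrt n}\sum_{i=1}^nX_i\sim\ND(G,I_d),\qquad
\LL(u)=Y^\T u-\tfrac12\|u\|^2+S(u),
\end{equation}
where $S$ is a deterministic function. The stochastic part of $\LL$ is linear and Gaussian.

\begin{theorem}\label{T:lower}
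Let $d\ge d_0$ and $d\le N\le\infty$. For every estimator with budget $N$ there are $G\in\R^d$ and $S\in C^\infty(\R^d)$ such that the model \eqref{eq:form}, with $H=-\nabla^2\E\LL(u^*)$ and score $\nabla\LL(u^*)$, has the following properties.
\begin{enumerate}
\item[(i)] Condition $\BB$ holds with probability at least $1-e^{-d/2}$, and for all $x\in\R^d$
\begin{equation}\label{eq:L0}
\bigl|\E\LL(u^*+x)-\E\LL(u^*)+\tfrac12x^\T Hx\bigr|\le\min\bigl\{\tfrac18,\ \Delta d^{-3/2}\|x\|\bigr\}\|x\|^2 .
\end{equation}
\item[(ii)] The Fisher error is at least $c\dia$ with probability at least $1/3$.
\end{enumerate}
If $\dia$ is replaced by $\diac$, then $\LL$ can be chosen concave. Both claims remain true if each evaluation also returns all derivatives of $\LL$.
\end{theorem}

For $\Delta=d^{3/2}/\sqrt n$, inequality \eqref{eq:L0} gives $(\LL_0)'$ with $\delta(r)\asymp r/\sqrt n$, as well as global identifiability. The next result shows that misspecification is not the cause of the lower bound.

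\begin{theorem}\label{T:lik}
Let $d\ge d_0$ and $d\le N\le e^{d/8}$. For every estimator with budget $N$ there are a piecewise affine map $\mu:\R^d\to\R^{d+1}$ and a point $u^*$, near which $\mu$ is affine, with the following property. Let the data be $n$ independent observations from $\ND(\mu(u^*)/\sqrt n,I_{d+1})$. Let $\LL$ be the log-likelihood of the family $\ND(\mu(u)/\sqrt n,I_{d+1})$, and form $Q$ from the score and the Fisher information at $u^*$. Then $\BB$ holds with probability at least $1-1/d$, and the Fisher error is at least $c\dia$ with probability at least $1/3$.
\end{theorem}

We now let $n\to\infty$. Call the Fisher expansion \emph{attainable} with budgets $N=N_n$ if some sequence of estimators with these budgets has Fisher error $o_\P(1)$ along every sequence of models in which $\BB$ holds with probability tending to one.

\begin{corollary}\label{C:crit}
Let $\Delta=d^{3/2}/\sqrt n$, where $d\to\infty$ and $d\le n$, and let $N\ge n^6$. The Fisher expansion is attainable if and only if
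\begin{equation}\label{eq:crit}
\Bigl(1+\frac pk\Bigr)\Bigl(\frac{d^2}{n}+\frac{d^5}{n^2k^2}\Bigr)\to0 .
\end{equation}
Among concave contrasts it is attainable if and only if $(1+p/k)\,d^2/n\to0$. In particular, in each of the following cases it is attainable if and only if $d$ is of smaller order than the entry shown. Here $\gamma\ge6$ is fixed.
\begin{center}
\begin{tabular}{l|cc}
 & $p$ bounded & $p\asymp d$\\ \hline
$N=\infty$ & $n^{1/2}$ & $n^{1/2}$\\
$N=n^\gamma$, concave contrasts & $n^{1/2}$ & $(n\log n)^{1/3}$\\
$N=n^\gamma$, all contrasts & $(n\log n)^{2/5}$ & $(n\log n)^{1/3}$
\end{tabular}
\end{center}
If $p$ is bounded, $N=n^\gamma$ and $d/(n\log n)^{2/5}\to\infty$, then every sequence of estimators with budget $N$ fails to be root-$n$ consistent along some sequence of the correctly specified models of Theorem~\ref{T:lik}.
\end{corollary}

\begin{remark}
For bounded $p$ and $d\asymp n^\alpha$ with $2/5<\alpha<1/2$, condition \eqref{eq:crit} says that $\log N\gg n^{5\alpha/2-1}$ is necessary and sufficient. The lower bounds apply to every procedure that only evaluates the contrast, including MCMC, simulated annealing and randomized smoothing.
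\end{remark}

\begin{remark}
The power of $d$ in the budget of Theorem~\ref{T:upper} has not been optimized. With blocks of size one, its proof gives the error $C(\Delta+\Delta^2)\sqrt{p/d}$ from $Cdp\ell^2$ evaluations. For a fixed target dimension, this simple procedure already relaxes the usual requirement $\Delta\to0$ to $\Delta=o(d^{1/4})$.
\end{remark}

\begin{remark}
The lower bounds for finite $N$ do not apply to an algorithm that can inspect a formula for $S$ or $\mu$. Also, as in \citet{A14}, regularity is imposed relative to the true parameter only. The map $\mu$ in Theorem~\ref{T:lik} has jumps away from $u^*$.
\end{remark}

\subsection{Wilks and Fisher under a budget}

\begin{theorem}\label{T:wilks}
Let $N\ge C(d\ell)^5$ and $\omega=(\Delta+\Delta^2/k)/\sqrt d$. Given the hypothesized value $\theta^*$, one can compute from $N$ values of $\LL$ a statistic $\hat W$ such that, whenever $\BB$ holds,
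\[
\bigl|\hat W-\|\xir\|^2\bigr|\le C\bigl\{\omega\|\xir\|+\omega^2(1+p/k)\bigr\}.
\]
For concave $\LL$ there is such a statistic with $\omega=\Delta/\sqrt d$.
\end{theorem}

If $\Delta=d^{3/2}/\sqrt n$ and $\|\xir\|=O_\P(\sqrt p)$, the Wilks expansion thus holds as soon as $d^5p/n^2\to0$. For concave contrasts it holds as soon as $d^2p/n\to0$. By Corollary~\ref{C:crit}, with a polynomial budget the same conditions are necessary for the Fisher expansion, up to powers of $\log n$. So the factor $\sqrt p$ by which Wilks is harder than Fisher in \citet{A14} shrinks here to at most a logarithmic factor. We do not claim that the bound of Theorem~\ref{T:wilks} is sharp.

\subsection{Proof of Theorem~\ref{T:fit}}

Since $\mathcal E\subset\Upsilon(r_1)$, we have $\sup\LL\le\max Q+\Delta$. Put $x=\DF(\ups-\ups^\dagger)$. The set $\{\|x\|\le r\}$ lies in $\Upsilon(2r)$, and on it
\[
\LL\ge\max Q-r^2/2-\Delta\ge\sup\LL-r^2 .
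\]
Hence it is contained in $\mathcal E$. The contrast is bounded on the bounded set $\mathcal E$, so a best approximation $\hat Q$ exists. As $Q$ competes in its definition, $|\hat Q-Q|\le2\Delta$ on $\mathcal E$.

Write $\hat Q-Q=c_1+g^\T x+\frac12x^\T Mx$ with symmetric $M$. Comparing the values at $x$, $-x$ and $0$ for $\|x\|=r$ gives
\[
\|g\|\le2\Delta/r,\qquad \|M\|\le\delta:=8\Delta/r^2\le1/2 .
\]
So $\hat Q$ is strictly concave, and its vertex $\hat x=(I-M)^{-1}g$ has norm at most $4\Delta/r$. The first bound follows from $\|\Dr(\hat\theta-\theta^\dagger)\|\le\|\hat x\|$.

The matrix $-\nabla^2\hat Q$ lies between $(1-\delta)\DF^2$ and $(1+\delta)\DF^2$. Minimizing the corresponding quadratic forms over $\eta$ shows that $\hat W$ lies between $(1\pm\delta)\|\Dr(\hat\theta-\theta^*)\|^2$. With $\|\xir\|\le r$ this yields
\[
\bigl|\hat W^{1/2}-\|\xir\|\bigr|\le\delta\,(r+4\Delta/r)+4\Delta/r\le14\Delta/r .
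\]
This proves the theorem. \qed

\subsection{Proof of Theorems~\ref{T:upper} and~\ref{T:wilks}}

We apply one procedure first to the nuisance and then to the resulting approximate profile.

\begin{lemma}\label{L:ascent}
Let $q$ be a quadratic on $\R^m$ such that the spectrum of $-\nabla^2q$ lies in $[1/\kappa,\kappa]$ and the vertex satisfies $\|x^\dagger\|\le\rho$. Let $|f-q|\le\delta$ on $\{\|x\|\le2\rho\}$. Let $j$ and $T$ be positive integers with $T\ge\kappa^2\log(\rho^2/\delta)$. From at most $2Tm5^j$ values of $f$ on this ball one can compute $\hat x$ with
\[
\|\hat x\|\le\rho,\qquad \|\hat x-x^\dagger\|\le5\kappa\,\frac\delta\rho\,\lceil m/j\rceil^{1/2}.
\]
\end{lemma}

\begin{proof}
Split the coordinates into $\lceil m/j\rceil$ blocks of size at most $j$. In the unit sphere of each block fix a $1/2$-net with at most $5^j$ points. Central differences are exact for quadratics. So for $\|x\|\le\rho$ and a unit vector $v$, the quotient
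\[
f_v(x)=\frac{f(x+\rho v)-f(x-\rho v)}{2\rho}
\]
is within $\delta/\rho$ of $v^\T\nabla q(x)$.

In each block choose a vector $g$ that minimizes $\max_v|v^\T g-f_v(x)|$, where $v$ runs through the net. This is a linear program. The difference between $g$ and the corresponding block of $\nabla q(x)$ has inner product at most $2\delta/\rho$ in modulus with every point of the net. Its norm is therefore at most $4\delta/\rho$. Joining the blocks gives a vector $\hat g(x)$ with
\[
\|\hat g(x)-\nabla q(x)\|\le\nu:=4(\delta/\rho)\lceil m/j\rceil^{1/2}.
\]

Start at $x_0=0$, and let $x_{i+1}$ be the projection of $x_i+\hat g(x_i)/\kappa$ onto $\{\|x\|\le\rho\}$. This ball contains $x^\dagger$, so
\[
\|x_{i+1}-x^\dagger\|\le(1-\kappa^{-2})\|x_i-x^\dagger\|+\nu/\kappa .
\]
Hence $\|x_T-x^\dagger\|\le\rho e^{-T/\kappa^2}+\kappa\nu\le\delta/\rho+\kappa\nu$, and we take $\hat x=x_T$.
\end{proof}

Assume $\BB$. Take $j=\min(d,\lfloor(\log N)/20\rfloor)$. If the constant in the condition on $N$ is large enough, then $j\ge1$ and $k/40\le j\le k$. Below we always have $\rho\le4\kappa r$ and $\delta\ge\Delta$, so a single choice $T\le C\ell$ serves throughout.

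\medskip
1. \emph{The full parameter.} Lemma~\ref{L:ascent} with $f=\LL$, $\rho=r$ and $\delta=\Delta$ gives a point $\hat u$ with
\begin{equation}\label{eq:direct}
\|\hat u-u^\dagger\|\le C\min\{\sqrt d,\ \Delta/\sqrt k\}.
\end{equation}

2. \emph{Values of the profile.} Let $s(t)$ maximize $Q(t,\cdot)$, and put
\[
\breve Q(t)=Q(t,s(t))=\max Q-\tfrac12(t-t^\dagger)^\T\breve H(t-t^\dagger).
\]
The spectral bounds give
\[
\kappa^{-1}\|s(t)-s^\dagger\|^2\le2\{\max Q-\breve Q(t)\}\le\kappa\|t-t^\dagger\|^2 .
\]
For $\|t\|\le2r$ it follows that $\|s(t)\|\le r+3\kappa r\le4\kappa r$. Apply Lemma~\ref{L:ascent} to $\LL(t,\cdot)$ with $\rho=4\kappa r$ and $\delta=\Delta$. All evaluations take place in $\{\|u\|\le10\kappa r\}$, and the output satisfies $\|\hat s(t)-s(t)\|\le C\Delta/\sqrt k$. This error enters the value of $Q$ only through its square, because $s(t)$ is a maximizer. Thus $\breve f(t)=\LL(t,\hat s(t))$ satisfies
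\begin{equation}\label{eq:profile}
|\breve f(t)-\breve Q(t)|\le\Delta+\tfrac\kappa2\|\hat s(t)-s(t)\|^2\le\Delta':=\Delta+C\Delta^2/k,\qquad\|t\|\le2r .
\end{equation}
If $p=d$, simply take $\breve f=\LL$.

\medskip
3. \emph{The target.} Lemma~\ref{L:ascent} with $f=\breve f$, $m=p$, $\rho=r$ and $\delta=\Delta'$ gives $\hat t$ with $\|\hat t\|\le r$ and
\begin{equation}\label{eq:outer}
\|\hat t-t^\dagger\|\le C\frac{\Delta'}{\sqrt d}\Bigl(1+\frac pk\Bigr)^{1/2}\le C\,\frac{\lambda\Delta'}{\sqrt k}.
\end{equation}
The bounds \eqref{eq:direct} and \eqref{eq:outer} are known in advance. Using the procedure with the smaller bound gives the error $C\dia$.

\medskip
4. \emph{Concave contrasts.} We use the following result of \citet{P96}. For a continuous concave function on a ball in $\R^m$ and $0<\beta<1$, a deterministic method finds from $O(m^2\log(m+1)\log(2/\beta))$ function values a point whose value is maximal up to $\beta$ times the oscillation of the function.

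Under $\BB$ the oscillation of $\LL$ on $\{\|u\|\le10\kappa r\}$ is at most $Cd$. So $Cd^3\ell$ values suffice to maximize $\LL(t,\cdot)$ over $\{\|s\|\le4\kappa r\}$ up to $\Delta$. Let $\breve f(t)$ be the value found. Then $|\breve f-\breve Q|\le2\Delta$ for $\|t\|\le2r$, and \eqref{eq:outer} holds with $\Delta'=2\Delta$.

Alternatively, maximize $\LL$ over $\{\|u\|\le r\}$ up to $\Delta$. The point $\hat u$ found has $Q(\hat u)\ge\max Q-3\Delta$, and hence $\|\hat u-u^\dagger\|\le\sqrt{6\kappa\Delta}$. The better of these two procedures has error at most $C\diac$.

\medskip
5. \emph{The Wilks statistic.} Take $\hat t$ from step 3, with the $\breve f$ of step 4 in the concave case. Write $\hat t-t^*=\|\hat t-t^*\|v$ with a unit vector $v$, let $\bar t=(\hat t+t^*)/2$, and define
\[
\hat W=\|\hat t-t^*\|\,\frac{\breve f(\bar t+rv)-\breve f(\bar t-rv)}{r}.
\]
Both arguments have norm at most $2r$. With $\breve Q$ in place of $\breve f$, the right side would equal
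\[
2\{\breve Q(\hat t)-\breve Q(t^*)\}=\|\xir\|^2-(\hat t-t^\dagger)^\T\breve H(\hat t-t^\dagger).
\]
Therefore $|\hat W-\|\xir\|^2|\le2\|\hat t-t^*\|\Delta'/r+\kappa\|\hat t-t^\dagger\|^2$. Now use $\|\hat t-t^*\|\le\sqrt\kappa\|\xir\|+\|\hat t-t^\dagger\|$, the first inequality of \eqref{eq:outer}, and $\Delta'\le C\omega\sqrt d$. This gives the bound of Theorem~\ref{T:wilks}.

\medskip
6. \emph{The budget.} The general procedures use at most $Cdp\ell^2\,25^j$ values. The concave ones use at most $Cd^4\ell^2\,5^j$. Since $25^j\le N^{1/5}$, both counts are at most $N$ when $N$ exceeds a large enough multiple of $(d\ell)^5$. \qed

\subsection{Proof of Theorem~\ref{T:lower}}

The statistic $Y$ is sufficient for $G$ and estimators may randomize, so we can take $Y$ to be the data. We use three standard inequalities. For $Z\sim\ND(0,I_d)$ and any $z_0\in\R^d$,
\begin{align}
\P\bigl(\|Z\|>\sqrt d+x\bigr)&\le e^{-x^2/2},&&x>0,\label{eq:G1}\\
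\P\bigl(\|Z-z_0\|^2\le xd\bigr)&\le(xe^{1-x})^{d/2},&&0<x<1.\label{eq:G2}
\end{align}
The second combines Anderson's inequality with the Chernoff bound. For $y$ uniform on the unit sphere of an $m$-dimensional subspace and any fixed $u$,
\begin{equation}\label{eq:cap}
\P\bigl(|y^\T u|>x\|u\|\bigr)\le2e^{-mx^2/2},\qquad x>0;
\end{equation}
see \citet[Lemma 2.2]{B97}.

Throughout, $\eps\le1/120$ is a small positive constant that depends on $\kappa$ and $A$. The constants $C$ do not depend on it. Fix a smooth function $\chi:\R^d\to[0,1]$ with $\chi(x)=0$ for $\|x\|\le1/8$ and $\chi(x)=1$ for $\|x\|\ge1/5$. We take it to be a fixed function of $\|x\|$, so that its gradient and Hessian are bounded in norm independently of $d$. Fix also a smooth, compactly supported $\psi:\R\to[-2,2]$ with $\psi(x)=x$ for $|x|\le1$.

\begin{lemma}\label{L:adm}
Let $Y\sim\ND(G,I_d)$ and suppose that, up to a term not depending on $u$,
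\[
\LL(u)=(Y-G)^\T(u-u^*)-\tfrac12(u-u^*)^\T H(u-u^*)+R(u),
\]
where $\|H-I\|\le\eps$ and $\|u^*\|\le3\sqrt d$. Suppose that $R$ is deterministic, vanishes for $\|u-u^*\|\le\sqrt d/30$, and satisfies $|R(u)|\le80\eps\Delta(1+\|u\|^2/d)$. If $\eps$ is small enough, then $u^*$ is the unique maximizer of $\E\LL$, and claim (i) of Theorem~\ref{T:lower} holds.
\end{lemma}

\begin{proof}
If $x=u-u^*$ has norm at least $\sqrt d/30$, then $1+\|u\|^2/d\le C\|x\|^2/d$. Hence $|R(u)|$ is bounded by $C\eps\|x\|^2$, because $\Delta\le d$, and also by $C\eps\Delta d^{-3/2}\|x\|^3$. This gives \eqref{eq:L0}, which identifies the maximizer. On $\{\|u\|\le10\kappa r\}$ we have $|R|\le C\eps\Delta\le\Delta$. Finally, $u^\dagger=u^*+H^{-1}(Y-G)$ has norm at most $6\sqrt d$ if $\|Y-G\|\le2\sqrt d$. By \eqref{eq:G1} this has probability at least $1-e^{-d/2}$.
\end{proof}

In steps 1--4 we assume $N\le e^{d/8}$, so that $N=e^k$ and $\log d\le k\le d/8$.

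\medskip
1. \emph{The random model.} Draw independently $G\sim\ND(0,I_d)$, a uniform unit vector $y$ in the span of the first $\lceil p/2\rceil$ coordinates, and a uniform unit vector $z$ in the span of the last $\lfloor d/2\rfloor$ coordinates. Then $y$ is a target direction and $y\perp z$. Let $a,b,h\ge0$ be numbers with
\begin{equation}\label{eq:abh}
a\le\eps\min\Bigl\{\frac\Delta{\sqrt k},\sqrt d\Bigr\},\qquad
b\le\eps\min\Bigl\{\frac{\lambda\Delta}k,1\Bigr\},\qquad
h\le\eps\min\Bigl\{\frac{\lambda\Delta}{\sqrt k},\sqrt d\Bigr\}.
\end{equation}
We shall hide the polynomial
\[
P(u)=h\,y^\T u+a\,z^\T u+b\,(y^\T u)(z^\T u).
\]
Put
\[
H=I-b(yz^\T+zy^\T),\qquad w=H^{-1}(hy+az),\qquad u^*=H^{-1}G+w .
\]
The quadratic $Y^\T u-\frac12\|u\|^2+P(u)$ has Hessian $-H$, gradient $Y-G$ at $u^*$, and vertex $u^\dagger=H^{-1}Y+w$. Inverting $H$ on the span of $y$ and $z$ gives
\begin{equation}\label{eq:shift}
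y^\T w=\frac{h+ab}{1-b^2}\ge h+ab .
\end{equation}
With $\tau(u)=40\eps\Delta(1+\|u\|^2/d)$, define
\[
R(u)=-\chi\Bigl(\frac{u-u^*}{\sqrt d}\Bigr)\,\tau(u)\,\psi\Bigl(\frac{P(u)}{\tau(u)}\Bigr),\qquad S=P+R .
\]
We have $\|w\|\le4\eps\sqrt d$. So if $\|G\|\le2\sqrt d$, then $\|u^*\|\le3\sqrt d$ and Lemma~\ref{L:adm} applies.

Let $\UU$ be the set of all $u$ that satisfy, with $\rho=\|u\|/\sqrt d$,
\begin{equation}\label{eq:U}
|y^\T u|\le4\rho\sqrt k/\lambda,\qquad|z^\T u|\le4\rho\sqrt k,\qquad\|u-u^*\|\ge\sqrt d/4 .
\end{equation}
By \eqref{eq:abh},
\begin{equation}\label{eq:Psmall}
|P(u)|\le\eps\Delta(8\rho+16\rho^2)\le\tau(u)/2,\qquad u\in\UU .
\end{equation}
Consequently $S$ vanishes in a neighborhood of each point of $\UU$. At such points $\LL$ agrees, together with all its derivatives, with $\LL_0(u)=Y^\T u-\frac12\|u\|^2$.

\medskip
2. \emph{The estimator stays in $\UU$.} Run the estimator on the data $Y$ and the contrast $\LL_0$. Its evaluation points $u_1,u_2,\dots$ and its output $\hat t_0$ depend only on $Y$ and its randomization. They are therefore independent of $(y,z)$.

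By \eqref{eq:cap} and $\lfloor d/2\rfloor\ge d/4$, a point $u_i$ violates the second inequality of \eqref{eq:U} with probability at most $2e^{-2k}$. The first inequality reads $|y^\T u|\le4\|u\|\sqrt{k/\max(p,k)}$. It always holds if $p\le k$, and otherwise it fails with probability at most $2e^{-4k}$.

Given $Y$, $y$, $z$ and the randomization, $G$ has the law $\ND(Y/2,I_d/2)$. If $u_i$ violates the third inequality, then $\|G-H(u_i-w)\|\le3\sqrt d/8$. By \eqref{eq:G2} with $x=9/32$, this has probability at most $e^{-d/4}$.

Thus all the points $u_i$ lie in $\UU$, except with probability at most
\[
N(4e^{-2k}+e^{-d/4})\le4/d+e^{-d/8}.
\]
When they do, induction on $i$ shows that the run on $\LL$ chooses the same points, receives the same answers and returns $\hat t_0$.

\medskip
3. \emph{The error.} We have
\[
\|\hat t_0-t^\dagger\|\ge y^\T w+y^\T\{H^{-1}Y-(\hat t_0,0)\}.
\]
The map $(y,z)\mapsto(-y,-z)$ preserves the joint law, leaves $H$, $Y$ and $\hat t_0$ unchanged, and reverses the sign of the last term. That term is therefore nonnegative with probability at least $1/2$.

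Combine this with \eqref{eq:shift}, step 2 and \eqref{eq:G1}. With probability at least
\[
\tfrac12-4/d-e^{-d/8}-e^{-d/2}\ge\tfrac13,
\]
we have $\|G\|\le2\sqrt d$, and the output on $\LL$ is at distance at least $h+ab$ from $t^\dagger$. By Fubini's theorem there is a fixed triple $(G,y,z)$ with $\|G\|\le2\sqrt d$ for which the latter event has probability at least $1/3$.

Now take equality in \eqref{eq:abh}. There are three cases.
\begin{itemize}
\item If $\Delta/\sqrt k>\sqrt d$, then $\lambda\Delta/k>1$, and $ab=\eps^2\sqrt d$.
\item If $\Delta/\sqrt k\le\sqrt d$ and $\lambda\Delta/k>1$, then $ab=\eps^2\Delta/\sqrt k$.
\item Otherwise $h+ab\ge\eps^2(\lambda\Delta/\sqrt k)(1+\Delta/k)$.
\end{itemize}
In each case $h+ab\ge\eps^2\dia$, which proves (ii).

\medskip
4. \emph{Concave contrasts.} Take instead $a=b=0$ and $h=\eps\diac$. This choice satisfies \eqref{eq:abh}, so steps 1--3 give the lower bound $c\diac$. It remains to check concavity when $\|G\|\le2\sqrt d$.

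Now $P$ is linear. With $x=P/\tau$, the function $\varphi=\tau\psi(P/\tau)$ has the derivatives
\begin{align*}
\nabla\varphi&=\psi'(x)\nabla P+\{\psi(x)-x\psi'(x)\}\nabla\tau,\\
\nabla^2\varphi&=\frac{\psi''(x)}{\tau}(\nabla P-x\nabla\tau)(\nabla P-x\nabla\tau)^\T+\{\psi(x)-x\psi'(x)\}\nabla^2\tau .
\end{align*}
Since $h\le\eps\sqrt\Delta$, we have $\|\nabla P\|^2/\tau\le\eps$. Both $\|\nabla\tau\|^2/\tau$ and $\|\nabla^2\tau\|$ are at most $160\eps\Delta/d\le160\eps$. As $\psi$ has compact support, $\|\nabla^2\varphi\|\le C\eps$.

Where the cutoff in $R$ is not locally constant, $\|u\|\le4\sqrt d$. There $|\varphi|\le C\eps d$ and $\|\nabla\varphi\|\le C\eps\sqrt d$, while the gradient and Hessian of the cutoff have norms at most $C/\sqrt d$ and $C/d$. Hence $\|\nabla^2S\|\le C\eps\le1/2$ everywhere, and $\LL$ is concave.

\medskip
5. \emph{Large budgets.} Let $N>e^{d/8}$. Then $\dia$ and $\diac$ are both at most $\sqrt8\,\Delta/\sqrt d$. It suffices to force an error $h=\eps\Delta/\sqrt d$ with a concave contrast that is completely known to the estimator. We adapt the packing argument of \citet{INK87}.

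Let $J=\lfloor e^{d/5}\rfloor$. For large $d$ there are points $g_{\sigma,i}$, with $\sigma=\pm1$ and $i\le J$, such that:
\begin{itemize}
\item all of them have norm at most $\sqrt d$;
\item their mutual distances are at least $\sqrt d/6$;
\item the two mixtures $\P_\sigma=J^{-1}\sum_i\ND(g_{\sigma,i},I_d)$ have total variation distance at most $1/3$.
\end{itemize}
To see this, draw the points independently from $\ND(0,I_d/9)$. By \eqref{eq:G1}, the first property fails with probability at most $2Je^{-2d}$. By \eqref{eq:G2} with $x=1/8$, the second fails with probability at most $2J^2e^{-3d/5}$. For the third, let $\phi_g$ be the density of $\ND(g,I_d)$, and let $\bar\phi=\E\phi_g$ be that of $\ND(0,\frac{10}9I_d)$. The expected chi-square divergence of $\P_\sigma$ from this law is at most
\[
J^{-1}\,\E\int\phi_g^2/\bar\phi=J^{-1}(10/9)^d .
\]
All three bounds tend to zero, so suitable points exist.

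Fix such points. Let $e_1$ be the first coordinate vector, and put
\[
S(u)=h\sum_{\sigma,i}\sigma\,e_1^\T(u-g_{\sigma,i})\Bigl\{1-\chi\Bigl(\frac{3(u-g_{\sigma,i})}{\sqrt d}\Bigr)\Bigr\}.
\]
The summands are supported in disjoint balls of radius $\sqrt d/15$. Hence $|S|\le\eps\Delta$ and $\|\nabla^2S\|\le Ch/\sqrt d\le C\eps$, so $\LL$ is concave.

For $G=g_{\sigma,i}$, Lemma~\ref{L:adm} applies with
\[
H=I,\qquad u^*=G+\sigma he_1,\qquad R(u)=S(u)-\sigma h\,e_1^\T(u-G).
\]
Indeed, $R$ vanishes for $\|u-G\|\le\sqrt d/24$, we have $h\le\sqrt d/120$, and $|R(u)|\le\eps\Delta(2+\|u\|/\sqrt d)$. The vertex is $u^\dagger=Y+\sigma he_1$.

If $\|\hat t-t^\dagger\|<h$, then the sign of $\hat t_1-Y_1$ equals $\sigma$. When $(\sigma,i)$ is uniform, every test between $\P_{+1}$ and $\P_{-1}$ errs with probability at least $1/3$. So for some $(\sigma,i)$ we have $\|\hat t-t^\dagger\|\ge h$ with probability at least $1/3$. \qed

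\subsection{Proof of Theorem~\ref{T:lik}}

Take $G,y,z,P,H,w$ as in step 1 above, with equality in \eqref{eq:abh}. This time put $u^*=H^{-1/2}G+w$, and define $\UU$ by \eqref{eq:U} with this $u^*$. The number
\[
\mu_0=(w^\T Hw)^{1/2}=\Bigl(\frac{h^2+2abh+a^2}{1-b^2}\Bigr)^{1/2}\le\frac{4\eps\Delta}{\sqrt k}
\]
does not depend on $(G,y,z)$. Define
\[
\mu(u)=\begin{cases}(u,\ \mu_0),&u\in\UU,\\ (H^{1/2}(u-w),\ 0),&u\notin\UU.\end{cases}
\]
This map is injective because $\mu_0>0$. It is affine near $u^*$, and $\mu(u^*)=(G,0)$.

The normalized sum of the observations is a sufficient statistic $(Y,Y_0)\sim\ND((G,0),I_{d+1})$. Up to a term that depends only on the data, $\LL(u)=-\frac12\|(Y,Y_0)-\mu(u)\|^2$. Outside $\UU$ this equals
\[
Q(u)=-\tfrac12\|Y-H^{1/2}(u-w)\|^2-\tfrac12Y_0^2 .
\]
Up to a constant, $Q$ is the quadratic formed from the score and the Fisher information $H$ at $u^*$. Its vertex is $u^\dagger=H^{-1/2}Y+w$.

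On $\UU$, expand the squares. The terms $\mu_0^2/2$ and $w^\T Hw/2$ cancel, which leaves
\begin{equation}\label{eq:likrem}
\LL(u)-Q(u)=-P(u)+Y^\T(I-H^{1/2})u+Y^\T H^{1/2}w+Y_0\mu_0 .
\end{equation}
The symmetric matrix $I-H^{1/2}$ has norm at most $b$, and its range lies in the span of $y$ and $z$. The vector $H^{1/2}w$ lies in this span and has norm $\mu_0$.

Call $(G,y,z)$ good if $\|G\|\le2\sqrt d$ and $|y^\T G|,|z^\T G|\le2\sqrt k$. This fails with probability at most $e^{-d/2}+4e^{-2k}$. Fix a good triple. With probability at least $1-e^{-d/2}-6e^{-2k}\ge1-1/d$,
\[
\|Y-G\|\le2\sqrt d,\qquad|y^\T Y|,\ |z^\T Y|\le4\sqrt k,\qquad|Y_0|\le2\sqrt k .
\]
On this event the second term of \eqref{eq:likrem} is at most $Cbk\rho/\lambda\le C\eps\Delta\rho$ in modulus, by \eqref{eq:U} and \eqref{eq:abh}. The last two terms are at most $C\eps\Delta$. Together with \eqref{eq:Psmall}, this gives $|\LL-Q|\le C\eps\Delta(1+\|u\|^2/d)$ everywhere. Also $\|u^*\|\le3\sqrt d$ and $\|u^\dagger\|\le6\sqrt d$. So $\BB$ holds if $\eps$ is small enough.

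Finally, run the estimator on the log-likelihood of the map $u\mapsto(u,\mu_0)$, which agrees with $\LL$ on $\UU$. The variable $Y_0$ is independent of $(G,Y,y,z)$ and can be counted as randomization. Steps 2 and 3 of the previous proof then apply with $H^{1/2}$ in place of $H$. They use only \eqref{eq:shift}, the bound $\|H^{1/2}\|\le3/2$, and the invariance of $H^{1/2}$ under $(y,z)\mapsto(-y,-z)$. For $d\ge d_0$ they give a good triple for which $\|\hat t-t^\dagger\|\ge\eps^2\dia$ with probability at least $1/3$. \qed

\subsection{Proof of Corollary~\ref{C:crit}}

Here $d\ell=d\{1+\frac12\log(n/d)\}\le n$, so Theorem~\ref{T:upper} applies for large $n$. Together with Theorem~\ref{T:lower}, it shows that the expansion is attainable exactly when $\dia\to0$. For concave contrasts the condition is $\diac\to0$.

If $\Delta/\sqrt k\le1$, the last term in \eqref{eq:rate} is at most $2\Delta/\sqrt k$. Hence $\dia\to0$ if and only if that term tends to zero, and its square has the order of the left side of \eqref{eq:crit}. Similarly, $\lambda\Delta/\sqrt k\le\sqrt\Delta$ when $\Delta\le1$. So $\diac\to0$ if and only if $\lambda^2\Delta^2/k\asymp(1+p/k)\,d^2/n\to0$. The table follows by inserting $k=d$ or $k=\min(d,\gamma\log n)$.

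Under the assumptions of the last claim, $N\le e^{d/8}$ for large $n$, and all three terms in \eqref{eq:rate} tend to infinity. In the models of Theorem~\ref{T:lik}, the vector $t^\dagger-t^*\sim\ND(0,\breve H^{-1})$ is bounded in probability. Thus $\sqrt n\,\|\hat\theta-\theta^*\|=\|\hat t-t^*\|$ exceeds a sequence tending to infinity with probability at least $1/3-o(1)$. \qed

\end{document}
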